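\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\etal}{\emph{et al}.}
\newcommand{\maj}{\mathrm{major}}
\newcommand{\mnr}{\mathrm{minor}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Perf}{\mathcal{P}^{\maj}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{MIME from a Median: A Short Proof that Minority Inclusion Enhances
Majority Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the MIME Effect}
\institute{}
\maketitle

\begin{abstract}
A classifier that is tested only on a majority group can gain more from a
minority training sample than from another majority sample. Chari, Ba, Athreya
and Kadambi named this effect Minority Inclusion, Majority Enhancement (MIME)
and established it in three theorems about the one-dimensional perceptron. In
this paper, we derive all three from one exact identity, in a few lines each.
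The perceptron update is a label minus a prediction, and the two can be averaged
separately. For symmetric mixtures, the expected gain is then the learning rate
times the probability that the sample falls between its group's median and the
current threshold. We also give precise forms of the original qualitative
hypotheses, and show that the variance condition and the domain gap constant are
best possible.
\end{abstract}

\section{Introduction}

The best training data need not come from the test distribution. Chari
\etal~\cite{chari} exhibit a clean instance. A perceptron has been trained on
$K-1$ samples from a majority group and may receive one more. Under suitable
conditions, it ends up closer to the majority's ideal threshold, on average, if
that sample comes from a minority group whose classes overlap more.

The proof in~\cite{chari}, which is the only one we know of, follows the
perceptron's mistakes. It sorts them into regions, integrates a class density
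over each region, and cancels tails. In this paper, we observe that
\emph{the mistakes never have to be located}. The update is $y-\hat y$. The mean
of the label $y$ is determined by the class prior, and the mean of the
prediction $\hat y$ by the distribution of the unlabelled feature. How label and
feature depend on each other is irrelevant. For a symmetric mixture, all that
remains is to differentiate a distribution function at its median.

\subsection{Contributions}

The MIME effect and the three theorems are due to~\cite{chari}. This paper adds
the following:
\begin{itemize}
\item A short proof of the theorems without domain gap, with domain gap, and for
general distributions (Key Results 1, 2 and 3). Its only tools are linearity of
expectation and the definition of the derivative.
\item A converse, which shows that making the qualitative hypotheses
of~\cite{chari} precise has not weakened the theorems.
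\end{itemize}

\subsection{Outline of Theoretical Scope}

We work in the model of~\cite{chari} and keep its theorem numbers.
Section~\ref{sec:proof} contains the entire proof. Section~\ref{sec:verify}
checks our hypotheses against the original ones, and nothing in it is used in
Section~\ref{sec:proof}. No result from the literature is needed.

\section{Related Work}

\noindent\textbf{Learning from mismatched data:}
Gonz\'alez and Abu-Mostafa~\cite{gonzalez} show that a mismatched training
distribution can beat a matched one. De Silva \etal~\cite{desilva} show, for
Fisher's discriminant on Gaussian mixtures, that target error can first fall and
then rise as out-of-distribution samples are added. Li \etal~\cite{li} analyze
the effect of the minority fraction on one-hidden-layer networks. Weinshall and
Amir~\cite{weinshall} relate the expected progress of a gradient step to the
difficulty of the sample. These works concern other learners or other
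comparisons.

\head{Error-correcting thresholds:}
Writing the perceptron update as label minus prediction is standard.
Kac~\cite{kac} shows that error correction can drive a threshold to the point
where false alarms and misses are equally likely. At that point each class is
predicted as often as it occurs, a property studied in mathematical psychology
as probability matching~\cite{dorfman,thomas}. The same mean drift appears in
the quantile estimator of Robbins and Monro~\cite{robbins}. The drift formula
below is therefore classical. Our contribution is to use it to shorten the proof
of MIME. From~\cite{chari} we retain the idea of comparing densities at the
ideal threshold, the constant $f$, and the signed tail weight.

\section{The MIME Effect from One Identity}
\label{sec:proof}

\noindent The model rests on two assumptions:
\begin{itemize}
\item Assumption 1: a sample $(x,y)\in\mathbb{R}\times\{1,2\}$ is drawn from a
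group $g\in\{\maj,\mnr\}$, whose ideal decision threshold is $c_g$. We write
$F_g(t)=\Pr_g(x\le t)$ for the distribution function of the unlabelled feature.
\item Assumption 2: the classifier is a perceptron $\h=[1\;\;{-d}]^T$ with
threshold $d$. It predicts $\hat y=1$ if $x\le d$ and $\hat y=2$ otherwise. After
a mistake, it lowers $d$ by the learning rate $\gamma$ if $y=2$, and raises $d$
by $\gamma$ if $y=1$. In one formula, $d\leftarrow d-\gamma(y-\hat y)$.
\end{itemize}

\noindent\textbf{Definition 1:} (Performance and domain gap): {\em
$\Perf\{\h\}$ is the distance from the threshold of $\h$ to $c_\maj$. The domain
gap is $\delta=|c_\mnr-c_\maj|$.}

\smallskip
\noindent From now on $d$ is the threshold of $\h_{K-1}$, the classifier learnt
from the first $K-1$ samples, which are held fixed. Write $d=c_\maj+s\Delta$ with
$\Delta>0$ and $s=\pm1$. Where~\cite{chari} requires a small enough learning
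rate, we allow any $0<\gamma\le\Delta$.

\head{Definition 2:} (MIME effect): {\em Let $\h_K^-$ and $\h_K^+$ be the results
of updating $\h_{K-1}$ on a fresh minority sample and a fresh majority sample,
respectively. MIME holds if}
\begin{equation}
\E_\mnr\,\Perf\{\h_K^-\}<\E_\maj\,\Perf\{\h_K^+\}.
\label{eq:mime}
\end{equation}

\head{Definition 3:} (Symmetric Gaussian model): {\em In each group the labels
are equally likely, and classes 1 and 2 are Gaussian with means $c_g-m_g$ and
$c_g+m_g$ and common variance $\sigma_g^2$. Put $a_g=m_g/\sigma_g>0$, and let
$\varphi$ and $\Phi$ be the standard normal density and distribution function.
The overlap (the error rate at $c_g$) and the feature density at $c_g$ are
\[
O_g=\Phi(-a_g),\qquad l_g=F_g'(c_g)=\varphi(a_g)/\sigma_g .
\]
The minority is the harder group: $O_\maj<O_\mnr$, that is, $a_\mnr<a_\maj$.}

\head{Definition 4:} (Variance condition): {\em The variances are ``not very
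large'' if}
\begin{equation}
\frac{\sigma_\mnr}{\sigma_\maj}<\frac{\varphi(a_\mnr)}{\varphi(a_\maj)},
\qquad\text{equivalently}\qquad l_\maj<l_\mnr .
\label{eq:var}
\end{equation}
The ratio $\varphi(a_\mnr)/\varphi(a_\maj)$ exceeds 1 because the minority has
the greater overlap. The quoted phrase is not quantified in~\cite{chari}, where
its role is to supply $l_\maj<l_\mnr$. Section~\ref{sec:verify} shows that the
Gaussian theorems are false under any weaker reading.

\subsection*{Key Result 1: The denser group at the median gives the better
sample}

\noindent We begin with an identity that holds for arbitrary distributions. A
step has length at most $\gamma\le\Delta$, so it cannot carry the threshold past
$c_\maj$. The new distance to $c_\maj$ is therefore $\Delta-\gamma s(y-\hat y)$.
Since $\E_g\,y=2-\Pr_g(y=1)$ and $\E_g\,\hat y=2-F_g(d)$, the expected new
distance is $\Delta-\gamma G_g$, where
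\begin{equation}
\boxed{\;G_g=s\,\E_g(y-\hat y)=s\bigl(F_g(d)-{\Pr}_g(y=1)\bigr).\;}
\label{eq:gain}
\end{equation}
Hence \emph{MIME holds if and only if $G_\mnr>G_\maj$.}

In the symmetric Gaussian model $c_g$ is the median of the feature, so
$\Pr_g(y=1)=\frac12=F_g(c_g)$. By the definition of the derivative,
\begin{equation}
G_g=s\bigl(F_g(d)-F_g(c_g)\bigr)=s(d-c_g)\bigl(l_g+o(1)\bigr)
\quad\text{as } d-c_g\to0 .
\label{eq:median}
\end{equation}
The $o(1)$ term depends only on $d-c_g$, $m_g$ and $\sigma_g$.

\head{Theorem 1:} {\em In the symmetric Gaussian model, suppose that $\delta=0$
and that the variances satisfy~\eqref{eq:var}. Then MIME holds for all
sufficiently small $\Delta$.}

\noindent\textbf{Proof:} Both groups have $s(d-c_g)=\Delta$.
By~\eqref{eq:median}, $(G_\mnr-G_\maj)/\Delta$ tends to $l_\mnr-l_\maj>0$ as
$\Delta\to0$. $\blacksquare$

\subsection*{Key Result 2: A domain gap only moves the median}

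\noindent Equation~\eqref{eq:median} does not require the two medians to agree,
so a domain gap calls for no new computation. As in the supplement
of~\cite{chari}, set
\[
f=\frac{O_\maj}{O_\mnr}\cdot\frac{l_\mnr}{l_\maj}.
\]

\head{Theorem 2:} {\em In the symmetric Gaussian model, suppose that
$0<\delta<\Delta$, that the variances satisfy~\eqref{eq:var}, and that either
\begin{enumerate}
\item $d$ and $c_\mnr$ are on opposite sides of $c_\maj$, or
\item $d$ and $c_\mnr$ are on the same side of $c_\maj$, and
\begin{equation}
\frac{O_\maj}{O_\mnr}<\Bigl(1-\frac{\delta}{\Delta}\Bigr)f .
\label{eq:gap}
\end{equation}
\end{enumerate}
Then MIME holds once $\delta+\Delta$ is below a positive bound. The bound depends
only on the $m_g$ and $\sigma_g$ and, in Case 2, on the ratio $\delta/\Delta$.}

\noindent\textbf{Proof:} Now $s(d-c_\mnr)=r\Delta$, with $r=1+\delta/\Delta$ in
Case 1 and $r=1-\delta/\Delta$ in Case 2. Since $0<r<2$, \eqref{eq:median} gives
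\begin{equation}
(G_\mnr-G_\maj)/\Delta=r\,l_\mnr-l_\maj+o(1)
\label{eq:diff}
\end{equation}
as $\Delta\to0$, uniformly in $r$. In Case 1 the main term exceeds
$l_\mnr-l_\maj>0$. In Case 2 it is positive because substituting $f$
turns~\eqref{eq:gap} into $l_\maj<r\,l_\mnr$. $\blacksquare$

\subsection*{Key Result 3: The same identity covers general distributions}

\noindent We now allow any class distributions and any priors. The signed tail
weight of group $g$ is
\[
T^g(t)={\Pr}_g(y=2,\;x\le t)-{\Pr}_g(y=1,\;x>t).
\]

\head{Theorem 3:} {\em For arbitrary group distributions, MIME holds whenever}
\begin{multline}
\min\bigl\{T^\mnr(c_\maj+\Delta),\,-T^\mnr(c_\maj-\Delta)\bigr\}>\\
\max\bigl\{T^\maj(c_\maj+\Delta),\,-T^\maj(c_\maj-\Delta)\bigr\}.
\label{eq:tails}
\end{multline}

\noindent\textbf{Proof:} We have $T^g(d)=\E_g(y-\hat y)$, so
$G_g=s\,T^g(c_\maj+s\Delta)$. Thus $G_\mnr$ is an entry of the minimum and
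$G_\maj$ is an entry of the maximum. $\blacksquare$

\smallskip
\noindent This proof never mentions $c_\mnr$. It therefore includes the version
with domain gap, which the supplement of~\cite{chari} states without derivation.

\section{Verifying that the Theorems Have Full Strength}
\label{sec:verify}

\noindent The three theorems are now proved. Here we confirm that our readings of
``not very large'' and ``small enough'' give nothing away. We also treat
minibatch training, which~\cite{chari} reduces to a single update by an informal
averaging argument.

\subsection{Verifying the Hypotheses}

\noindent\textbf{Proposition 1:} {\em In the symmetric Gaussian model, fix $r>0$
with $r\,l_\mnr\le l_\maj$, and let $s(d-c_\mnr)=r\Delta$. Then $G_\mnr<G_\maj$
for all sufficiently small $\Delta$.}

\noindent\textbf{Proof:} If $r\,l_\mnr<l_\maj$, this follows
from~\eqref{eq:median}. Suppose that equality holds. Taylor's theorem and
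$\varphi''(a)=(a^2-1)\varphi(a)$ give
\begin{align*}
F_g(c_g+t)-\tfrac12
&=\tfrac12\bigl[\Phi(a_g+t/\sigma_g)-\Phi(a_g-t/\sigma_g)\bigr]\\
&=l_gt+k(a_g)(l_gt)^3+O(t^5),
\qquad k(a)=\frac{a^2-1}{6\varphi(a)^2}.
\end{align*}
This function is odd in $t$, so it equals $G_g$ at $t=\Delta$ for the majority
and at $t=r\Delta$ for the minority. The linear terms cancel, leaving
\[
G_\mnr-G_\maj=\bigl(k(a_\mnr)-k(a_\maj)\bigr)(l_\maj\Delta)^3+O(\Delta^5).
\]
The leading coefficient is negative, because $0<a_\mnr<a_\maj$ and
$k'(a)=a^3/(3\varphi(a)^2)>0$ for $a>0$. $\blacksquare$

\head{Verifying the variance condition:}
Suppose that~\eqref{eq:var} fails. Proposition 1 with $r=1$ shows
that~\eqref{eq:mime} is strictly reversed for $\delta=0$ and every small
$\Delta$. By continuity it stays reversed in Case 1 of Theorem 2 when $\delta$ is
small enough relative to that $\Delta$. So every condition on the $m_g$ and
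$\sigma_g$ that makes either theorem true implies~\eqref{eq:var}.

Condition~\eqref{eq:var} holds whenever $\sigma_\mnr\le\sigma_\maj$. It also
holds when $\sigma_\maj$ is small enough with the other parameters fixed, since
then $l_\maj\to0$. An absolute cap on the variances cannot replace it. For
example, take $(m_g,\sigma_g)=(2\varepsilon,\varepsilon)$ for the majority and
$(5\varepsilon,5\varepsilon)$ for the minority. Then $O_\maj<O_\mnr$,
but~\eqref{eq:var} fails for every $\varepsilon>0$ because $5>e^{3/2}$.

\head{Verifying the domain gap condition:}
Assume~\eqref{eq:var} and put $r_0=l_\maj/l_\mnr$. Condition~\eqref{eq:gap} says
that $r>r_0$. By Proposition 1, \eqref{eq:mime} is strictly reversed at $r=r_0$
for every small $\Delta$, so $f$ cannot be increased. For each such $\Delta$ the
reversal persists, by continuity, for $r$ slightly above $r_0$. Hence the bound
in Case 2 must depend on $\delta/\Delta$.

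The main text of~\cite{chari} leaves $f$ unspecified, so its Theorem 2 could also
be read as asking for some constant for which the bound is independent of
$\delta/\Delta$. Our proof gives this too. If $f$ in~\eqref{eq:gap} is replaced
by $\theta f$ for a fixed $0<\theta<1$, the main term of~\eqref{eq:diff} exceeds
$(1/\theta-1)\,l_\maj$, and the error term is uniform in $r$.

\head{Verifying the learning rate:}
Some restriction of $\gamma$ in terms of $\Delta$ is unavoidable. If $\gamma$ is
fixed, $\delta=0$ and $\Delta\to0$, the expected new distance tends to
$\gamma O_g$, which is larger for the minority.

\subsection{MIME Effect Across Minibatches and Epochs}

\noindent Suppose that training continues from $d$ on all $K$ samples for
finitely many steps. Step $j$ subtracts $\gamma\sum_i w_{ji}(y_i-\hat y_i)$ from
the threshold, with predictions made at the current threshold. The weights
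$w_{ji}\ge0$ describe the minibatches. They are fixed in advance, and the new
sample has total weight $w=\sum_j w_{jK}>0$.

\head{Proposition 2:} {\em Suppose that $G_\mnr>G_\maj$, as established in each
of Theorems 1--3. Suppose also that both $F_g$ are continuous at $d$ and that
none of $x_1,\dots,x_{K-1}$ equals $d$. Then the final classifiers
satisfy~\eqref{eq:mime} for all sufficiently small $\gamma$.}

\noindent\textbf{Proof:} Let $W=\sum_{j,i}w_{ji}$. Every iterate lies in
$I=[d-\gamma W,\,d+\gamma W]$. For small $\gamma$, this interval contains none of
$c_\maj,x_1,\dots,x_{K-1}$. The old samples then keep their predictions
throughout, and they change the distance to $c_\maj$ by an amount $\gamma C$ that
does not depend on the new sample. The new sample also keeps its prediction
unless $x_K\in I$. That event has probability $o(1)$ as $\gamma\to0$, and it
alters the final threshold by at most $\gamma w$. The expected final distance is
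therefore $\Delta+\gamma C-\gamma wG_g+o(\gamma)$, which is smaller for the
minority. $\blacksquare$

\section{Discussion}

\noindent\textbf{Comparison with the original proof:}
For Theorem 1, the supplement of~\cite{chari} splits the mistakes into three
regions, cancels two tail integrals, approximates the third, and discusses where
two Gaussian densities cross. It then passes from the mean threshold to the mean
distance. The decomposition is redone with shifted limits for Theorem 2, and the
mean update is recomputed once for each sign for Theorem 3. Here,
\eqref{eq:gain} and~\eqref{eq:median} are derived once, with no integral of a
class density, and the qualitative crossing discussion gives way to the exact
condition~\eqref{eq:var}. Most of the saving is in Theorems 1 and 2. The original
argument for Theorem 3 was already short, given the work done for Theorem 1.

\head{Role of Gaussianity:}
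The proofs of Theorems 1 and 2 use only that $F_g(c_g)=\Pr_g(y=1)$ and that $F_g$
has a positive derivative $l_g$ at $c_g$. With~\eqref{eq:var} read as
$l_\maj<l_\mnr$, they apply unchanged to translates of any two group
distributions with these properties.

\head{Limitations:}
Like the original theorems, ours concern one additional sample in one dimension,
conditionally on $\h_{K-1}$. We do not address the qualitative discussion of
higher dimensions in~\cite{chari}, or its experiments with networks trained end
to end.

\head{Conclusion:}
The expected value of a sample to the perceptron depends only on its group's
class prior and unlabelled feature distribution. The three MIME theorems follow
by comparing this one quantity across the two groups.

\end{document}
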